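\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\bfL}{\mathbf L}
\newcommand{\bfh}{\mathbf h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\rmF}{\mathrm F}
\newcommand{\od}{\mathrm d}
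\newcommand{\e}{\mathrm e}
\newcommand{\ep}{\varepsilon}
\newcommand{\tran}{\mathsf T}

\begin{document}

\title[On the failure of the grid-sampling limit]{On the failure of the grid-sampling limit under averaged Lipschitz conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bender and Thuan proved that the grid-sampling limit SDE of continuous-time reinforcement learning is well posed under Lipschitz conditions which hold only on average over the randomization variable. We show that under these conditions it need not be the limit of the grid-sampling SDE. In every state dimension $m\ge2$ we construct a policy, smooth in the state, whose limit SDE is $\od X=0$, while from every initial state the grid-sampling solutions have every continuous path issued from that state as a limit point. The example is optimal in two respects. An $\bfL^r$-averaged Lipschitz condition guarantees convergence if and only if $r>m$ or $m=1$. For smooth coefficients without jumps, convergence holds from all absolutely continuous initial laws, in every dimension.

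\bigskip

\noindent\textbf{Keywords.} Averaging principle; Exploration; Grid sampling; Reinforcement learning; Stochastic differential equations.
\end{abstract}

\maketitle

\section{Introduction}

Following Wang, Zariphopoulou and Zhou \cite{WZZ20}, exploration in continuous-time reinforcement learning is usually analyzed through an equation whose characteristics are averaged over a randomized policy. An agent can only draw finitely many samples, so this equation has to be related to sampling on a time grid, see \cite{STZ24}. In the \emph{grid-sampling SDE} of Bender and Thuan \cite{BT24,BT26}, the random seed is frozen on each cell of the grid and the state is fed back continuously. They prove that the random measures driving this equation converge as the mesh-size vanishes, and they define the \emph{grid-sampling limit SDE} by substituting the limit measures. In \cite{BT24}, the first equation is solved under a Lipschitz condition which is uniform in the seed. For the second one, it is enough that the Lipschitz condition holds on average over the seed. In this note, we determine whether the averaged condition, or a version with higher moments, also makes the solutions of the first equation converge to the solution of the second.

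After stating the conditions in Section~\ref{sec:setting}, we show in Section~\ref{sec:example} that the answer is negative in each state dimension $m\ge2$. For any given sequence of grids, for instance the equidistant one, we construct a centered sub-Gaussian policy for the system whose velocity equals the action. It is smooth in the state for every seed, and its $\bfL^m$-averaged Lipschitz constant is as small as we wish. The solution of its limit SDE does not move. Nevertheless, from \emph{every} initial state, the grid-sampling solutions approach \emph{every} continuous path starting there along a subsequence (Theorem~\ref{thm:example}). Section~\ref{sec:convergence} shows that the example is sharp. With controlled drift, diffusion and jumps, an $\bfL^r$-averaged Lipschitz condition implies convergence precisely if $r>m$ or $m=1$ (Theorem~\ref{thm:threshold}). For smooth coefficients without jumps, the averaged condition of \cite{BT24} implies convergence whenever the initial law has a density (Theorem~\ref{thm:density}). Thus our example diverges from each deterministic initial state and converges from each absolutely continuous one. With jumps, convergence can fail for all initial laws at once (Proposition~\ref{prop:jumps}).

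The closest convergence results that we know of concern other ways of executing a policy. Jia, Ouyang and Zhang \cite{JOZ25} and Carmona and Lauri\`ere \cite{CL25} freeze the action rather than the seed, and Kotlov \cite{Ko26} treats open-loop controls of uniformly Lipschitz systems. In these schemes the policy is never evaluated at a state which depends on the current seed. This dependence is the source of our example. Our positive results are averaging principles in the tradition of Khasminskii \cite{Kh66}, and the use of Jacobian bounds for absolutely continuous initial laws goes back to DiPerna and Lions \cite{DL89}. The example borrows two known ideas. Small sets can be squeezed and moved at little cost in a Sobolev norm, as in \cite{JM19,Ku24}. Divergence on a large set can be produced by letting a small exceptional set sweep through the space, as in the classical counterexamples for Fourier series and Riemann sums, see, e.g., \cite{Ru64}.

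Throughout, $\|\cdot\|_\infty$ is the supremum norm, $\|\cdot\|_\rmF$ is the Frobenius norm, and $\Rightarrow$ denotes weak convergence in the Skorokhod space over $[0,T]$.

\section{The two equations and their Lipschitz conditions}\label{sec:setting}

We work in the setting of \cite[Section 3]{BT24}. Let $B$ be a $p$-dimensional Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times\bR^q_0$, where $\bR^q_0=\bR^q\setminus\{0\}$. Its intensity $\nu_t(\od z)\od t$ integrates $|z|^2$, and $\tilde N$ is the compensated measure. The cube $U:=[0,1]^d$ carries the Lebesgue measure. A partition $\Pi$ of $[0,T]$ has $\#\Pi$ \emph{cells} $(t_{i-1},t_i]$ and mesh-size $|\Pi|$. The cells receive independent \emph{seeds} $\xi_i$, uniform on $U$ and independent of $(B,N)$, and we put $\xi^\Pi_t:=\xi_i$ on the $i$-th cell.

A randomized policy $\bfh\colon[0,T]\times\bR^m\times U\to\bR^d$ is inserted in the control variable of the coefficients. We write $b(t,x,u)$, $a(t,x,u)$, $\gamma(t,x,u,z)$ for the resulting functions, which are called $b_\bfh,a_\bfh,\gamma_\bfh$ in \cite{BT24}. The grid-sampling SDE is
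\begin{equation}\label{eq:grid}
\od X^\Pi_t=b(t,X^\Pi_{t-},\xi^\Pi_t)\od t+a(t,X^\Pi_{t-},\xi^\Pi_t)\od B_t+\int_{\bR^q_0}\gamma(t,X^\Pi_{t-},\xi^\Pi_t,z)\tilde N(\od t,\od z),
\end{equation}
and the grid-sampling limit SDE is
\begin{equation}\label{eq:limit}
\begin{aligned}
\od X_t&=\int_Ub(t,X_{t-},u)\od u\,\od t+\sum_{l=1}^p\int_Ua^{(\cdot,l)}(t,X_{t-},u)M_{B^{(l)}}(\od t,\od u)\\
&\quad+\int_{\bR^q_0\times U}\gamma(t,X_{t-},u,z)\tilde M_J(\od t,\od z,\od u).
\end{aligned}
\end{equation}
Here the $M_{B^{(l)}}$ are white noise martingale measures with intensity $\od t\,\od u$ and $\tilde M_J$ is a compensated Poisson random measure with intensity $\nu_t(\od z)\od u\,\od t$, all independent. Initial values are independent of the noises and the seeds. We write $X^{\Pi,x}$ and $X^x$ for the solutions started at $x\in\bR^m$.

It is convenient to combine the two martingale coefficients into $\sigma:=(a,\gamma)$ and to set
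\[
|\sigma(s,x,u)|_s^2:=\|a(s,x,u)\|_\rmF^2+\int_{\bR^q_0}|\gamma(s,x,u,z)|^2\nu_s(\od z).
\]

\begin{assum}\label{ass:seed}
The coefficients are Borel measurable. The function
\[
G_0(s):=\int_U\big(|b(s,0,u)|^2+|\sigma(s,0,u)|_s^2\big)\od u
\]
is finite and integrable on $[0,T]$. There is a Borel function $L\colon U\to[0,\infty)$ such that, for all $s,x,y,u$,
\[
|b(s,x,u)-b(s,y,u)|+|\sigma(s,x,u)-\sigma(s,y,u)|_s\le L(u)|x-y|.
\]
\end{assum}

For bounded $L$ this is \cite[Assumption 3.1]{BT24}. For general $L$, equation \eqref{eq:grid} still has a unique strong solution for every partition and every initial value. Indeed, on the event $\{\max_iL(\xi_i)\le k\}$ the coefficients can be multiplied by $\1_{\{L(u)\le k\}}$, and \cite[Theorem 3.2]{BT24} applies.

\begin{defi}
Let $r\in[1,\infty)$. The coefficients satisfy the \emph{averaged Lipschitz condition} $(\mathrm L_r)$ if there is a constant $K$ such that, for all $s,x,y$,
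\[
\|b(s,x,\cdot)-b(s,y,\cdot)\|_{\bfL^r(U)}+\big\|\,|\sigma(s,x,\cdot)-\sigma(s,y,\cdot)|_s\big\|_{\bfL^{r\vee2}(U)}\le K|x-y|.
\]
\end{defi}

The condition becomes stronger as $r$ increases. Together with the requirement on $G_0$, condition $(\mathrm L_1)$ is exactly the hypothesis of \cite[Theorem 4.2]{BT24}. By that theorem, \eqref{eq:limit} has a unique strong solution, and its law solves the martingale problem for the averaged generator.

\section{The counterexample}\label{sec:example}

In this section $d=m\ge2$, $a=\gamma=0$, and the velocity equals the action, that is, $b=\bfh$. Thus \eqref{eq:grid} reads $\dot X^\Pi_t=\bfh(t,X^\Pi_t,\xi^\Pi_t)$.

\begin{theo}\label{thm:example}
Let $m\ge2$, $\ep>0$, and let $(\Pi_n)_{n\in\bN}$ be any sequence of partitions with $|\Pi_n|\to0$. There is a Borel policy $\bfh\colon[0,T]\times\bR^m\times U\to\bR^m$ with the following properties.
\begin{enumerate}[\rm(i)]
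\item For each $u$, the map $\bfh(\cdot,\cdot,u)$ is $C^1$ in $(t,x)$ and $C^\infty$ in $x$. This map and each of its $x$-derivatives are bounded on $[0,T]\times\bR^m$.
\item For all $s,t,x,y$,
\begin{gather*}
\int_U\bfh(t,x,u)\od u=0,\qquad\int_U\exp\big(|\bfh(t,x,u)|^2/\ep^2\big)\od u\le2,\\
\|\bfh(t,x,\cdot)-\bfh(s,y,\cdot)\|_{\bfL^m(U)}\le\ep\,(|t-s|+|x-y|).
\end{gather*}
\item For every $x\in\bR^m$ and every continuous $g\colon[0,T]\to\bR^m$ with $g(0)=x$, there is a subsequence $(n_k)$ such that $\|X^{\Pi_{n_k},x}-g\|_\infty\to0$ in probability.
\end{enumerate}
In particular, Assumption~\ref{ass:seed} and $(\mathrm L_m)$ hold, and the solution of \eqref{eq:limit} is $X^x\equiv x$.
\end{theo}

The policy is obtained by successive small perturbations. Each of them handles one path and finitely many partitions, and it acts in three stages. First the state is shifted by a small vector which depends on the partition. Whatever the initial state, one of the partitions brings it near a point of a fine lattice. Next, a funnel pulls the state very close to that lattice point. From then on, the state is essentially confined to finitely many known trajectories, and it can be steered by fields which are almost invisible to the averaged norms.

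\subsection{Simple fields}
Let $\cV$ be the space of $C^\infty$ maps $V\colon[0,T]\times\bR^m\to\bR^m$ which are $\bZ^m$-periodic in $x$ and vanish for all $t$ near $0$. We write $D=(\partial_t,\nabla_x)$ and $\|V\|_{C^1}:=\sup(|V|+\|DV\|_\rmF)$. A \emph{simple field} is a $\cV$-valued random variable $v$ with finitely many values. It is \emph{centered} if $\bE v=0$. We denote by $X^{\Pi,x}[v]$ the path which starts at $x$ and follows an independent copy of $v$ on each cell of $\Pi$. When several random objects are defined together, each cell receives an independent copy of the whole collection.

With the sub-Gaussian norm $\|Y\|_\psi:=\inf\{c>0:\bE\exp(|Y|^2/c^2)\le2\}$, we put, for a random field $v$,
\[
\|v\|_*:=\sup_{t,x}\big(\|v(t,x)\|_\psi+\|Dv(t,x)\|_{\bfL^m(\bP)}\big).
\]
This norm does not increase when $v$ is multiplied by the indicator of an event. Moreover,
\[
\|\bE v\|_{C^1}\le\|v\|_*\le2\operatorname{ess\,sup}\|v\|_{C^1}.
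\]
For fields living on non-overlapping time intervals, the norm of the sum is the largest of the norms.

A simple field $v$ with small mean can be centered on a rare event. Let $Q$ be independent of $v$ with $\bP(Q)=\beta\in(0,1)$. Then
\begin{equation}\label{eq:centering}
v':=\1_{Q^c}v-\1_Q\frac{1-\beta}{\beta}\,\bE v\quad\text{satisfies}\quad\bE v'=0,\qquad\|v'\|_*\le\|v\|_*+\frac2\beta\|\bE v\|_{C^1},
\end{equation}
and $X^{\Pi,x}[v']=X^{\Pi,x}[v]$ with probability at least $1-\beta\,\#\Pi$.

The next lemma provides the fields for steering and for the funnel.

\begin{lemm}\label{lem:blocks}
Let $I\subset(0,T]$ be a compact interval of length $|I|>0$, and let $\eta>0$.
\begin{enumerate}[\rm(a)]
\item Let $F\subset\bR^m$ be finite and $z\in\bR^m$. There is a simple field $v$, vanishing for $t\notin I$, with
\[
\|v\|_*\le\eta,\qquad|v|\le\max\{\eta,4|z|/|I|\},
\]
such that each realization carries each $y\in F+\bZ^m$ to $y+z$ during $I$. The trajectory stays within distance $|z|+\eta$ of $y$.
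\item There is a constant $C_m$, depending only on $m$, with the following property. Let $\rho\in(0,1/4)$. For all sufficiently small $\kappa$ with $1/\kappa\in\bN$, and then for every $\rho'\in(0,\rho)$, there is a simple field $v$, vanishing for $t\notin I$, with
\[
\|v\|_*\le C_m\sqrt\rho+\eta,\qquad\|\bE v\|_{C^1}\le\eta,
\]
such that each realization carries each point $\kappa(k+y)$ with $k\in\bZ^m$, $|y|\le\rho$ to a point $\kappa(k+y')$ with
\[
\sqrt{|y'|}\le\max\big\{\sqrt{\rho'},\ \sqrt{|y|}-|I|/4\big\}
\]
during $I$. The trajectory stays within distance $\eta$ of its starting point.
\end{enumerate}
\end{lemm}

\begin{proof}
We fix three smooth functions with values in $[0,1]$. The function $\theta$ is supported in the interior of $I$ and equals $1$ on the middle third of $I$. The function $\vartheta$ increases from $0$ to $1$ within this middle third, with $0\le\dot\vartheta\le4/|I|$. The function $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

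Suppose that $V\in\cV$ vanishes for $t$ outside the middle third. For $\kappa\in(0,1]$ and $\omega\in[0,1]^m$, let
\begin{equation}\label{eq:conjugation}
V^\omega(t,x):=\kappa\dot\theta(t)\omega+V(t,x-\kappa\omega).
\end{equation}
If $y(t)$ is a trajectory of $V$, then $y(t)+\kappa\theta(t)\omega$ is a trajectory of $V^\omega$. Hence $V^\omega$ has the same flow map over $I$ as $V$, for every $\omega$.

We estimate $V^\omega$ for $\omega$ uniform on $[0,1]^m$. If $\omega$ is rounded to a finer and finer finite grid, the resulting change of $V^\omega$ tends to zero in $\|\cdot\|_{C^1}$, uniformly in $\omega$. Strict bounds on $\|V^\omega\|_*$ and $\|\bE V^\omega\|_{C^1}$ therefore carry over to a simple field.

(a) For every $\lambda>0$ there is a smooth $\bZ^m$-periodic $\varphi\colon\bR^m\to[0,1]$ with $\varphi=1$ on $F$ and
\[
\int_{[0,1]^m}\big(\1_{\{\varphi\ne0\}}+|\nabla\varphi|^m\big)\od x\le\lambda.
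\]
To see this, take the sum of the functions $1-\chi(\log|x-y|/\log\varrho)$ over $y\in F+\bZ^m$, for small $\varrho>0$. Each summand is supported in a ball of radius $\varrho$, and the integral of the $m$-th power of its gradient is $O(|\log\varrho|^{1-m})$. This tends to zero because $m\ge2$.

Let $V(t,x):=\dot\vartheta(t)\varphi(x-\vartheta(t)z)\,z$. For $y\in F+\bZ^m$, the curve $y+\vartheta(t)z$ is a trajectory of $V$. Fix $\kappa\le1$ with $\kappa\sqrt m\,(1+\|\dot\theta\|_{C^1})\le\eta/4$. The first term in \eqref{eq:conjugation} then has $\|\cdot\|_*$-norm at most $\eta/2$, and the bounds on $|v|$ and on the trajectory hold.

The density of $\kappa\omega$ on $[0,1]^m$ is at most $\kappa^{-m}$. So the second term in \eqref{eq:conjugation}, which is bounded by $4|z|/|I|$, satisfies
\[
\bP\big(V(t,x-\kappa\omega)\ne0\big)\le\kappa^{-m}\lambda,\qquad\bE\|DV(t,x-\kappa\omega)\|_\rmF^m\le C\kappa^{-m}\lambda,
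\]
with $C$ independent of $t,x,\lambda$. Its $\|\cdot\|_*$-norm is therefore less than $\eta/2$ for small $\lambda$.

(b) Let $W$ be the smooth $\bZ^m$-periodic field given on $[-\frac12,\frac12]^m$ by
\[
W(y):=-\chi(|y|/\rho)\,\frac{y}{(|y|^2+\rho'^2)^{1/4}}.
\]
On this cube it is odd, $|W|\le1$, and $\|\nabla W(y)\|_\rmF\le C|y|^{-1/2}\1_{\{|y|\le2\rho\}}$. Hence $\|\nabla W\|_{\bfL^m([0,1]^m)}\le C'\sqrt\rho$, where $C,C'$ depend only on $m$. Along $\dot y=W(y)$ the norm $|y|$ decreases, and $\frac{\od}{\od t}\sqrt{|y|}\le-1/4$ as long as $\rho'\le|y|\le\rho$.

Let $V(t,x):=\kappa|I|\dot\vartheta(t)W(x/\kappa)$. In the variable $x/\kappa$, its flow over $I$ is the flow of $W$ at time $|I|$. This gives the bound on $|y'|$. The corresponding trajectories of $V^\omega$ stay within $\kappa(1+\sqrt m)$ of their starting points.

Since $x/\kappa-\omega$ is uniform modulo $\bZ^m$, the second term in \eqref{eq:conjugation} has mean zero, and its $x$-gradient has $\bfL^m(\bP)$-norm at most $4C'\sqrt\rho$. All other contributions to $\|V^\omega\|_*$ and $\|\bE V^\omega\|_{C^1}$ are at most $\kappa$ times a constant depending only on $I$ and $m$. The claim follows with $C_m:=4C'$.
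\end{proof}

\subsection{The perturbation step}

\begin{defi}
Let $v,v'$ be centered simple fields on a common probability space. We call $v'$ an \emph{$\ep$-perturbation} of $v$ if $\|v'\|_*\le\|v\|_*+\ep$ and if, outside an \emph{exceptional event} of probability at most $\ep$, the difference $v'-v$ does not depend on $x$ and satisfies $\|v'-v\|_{C^1}\le\ep$.
\end{defi}

\begin{prop}\label{prop:step}
Let $|\Pi_n|\to0$, let $v$ be a centered simple field, and let $g\in C^1([0,T];\bR^m)$ vanish near $0$. For all $\ep\in(0,1)$ and $n_0\in\bN$ there are an $\ep$-perturbation $v'$ of $v$ and a finite set $\cN$ of integers larger than $n_0$ such that
\[
\min_{n\in\cN}\ \bP\big(\|X^{\Pi_n,x}[v']-x-g\|_\infty>\ep\big)\le\ep\qquad\text{for every }x\in\bR^m.
\]
The field $v'$ is a function of $v$ and of a random variable with finitely many values which is independent of $v$.
\end{prop}

\begin{proof}
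Each new source of randomness below is taken independent of the earlier ones. Choose $t_*\in(0,T/2)$ such that $v$ and $g$ vanish on $[0,2t_*]$, and let $S$ be an event of probability $\alpha:=\ep/2$. Fix $\rho\in(0,1/4)$ with
\begin{equation}\label{eq:rho}
C_m\sqrt\rho\le\ep/2,\qquad\sqrt\rho\le\alpha t_*/8.
\end{equation}
Let $c_1,\ldots,c_J$ be a $\rho/2$-net of $[0,1]^m$. The construction depends on a number $\delta\in(0,1)$, which is chosen at the end.

\smallskip\noindent\textbf{\textit{Step 1: A shift which depends on the partition.}}
Let $\vartheta_0$ be smooth and nondecreasing, with $\vartheta_0=0$ near $0$ and $\vartheta_0=1$ on $[t_*,T]$. For a random vector $\zeta$ with independent copies $\zeta^{(i)}$, put
\[
Z^\Pi[\zeta]:=\sum_i\big(\vartheta_0(t_i)-\vartheta_0(t_{i-1})\big)\zeta^{(i)}.
\]
We claim that there are indices $n_0<n_1<\cdots<n_J$ with $|\Pi_{n_j}|\le\delta$, and a centered $\zeta$ with finitely many values, such that
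\begin{equation}\label{eq:shift}
\bP\big(|Z^{\Pi_{n_j}}[\zeta]-c_j|>\rho/2\big)\le\ep/4,\qquad j=1,\ldots,J.
\end{equation}
Set $c_{J+1}:=0$ and take
\[
\zeta:=\zeta_1+\cdots+\zeta_J,\qquad\zeta_j:=(c_j-c_{j+1})\big(1-\beta_j^{-1}\1_{Q_j}\big),\qquad\bP(Q_j)=\beta_j,
\]
where $n_1,\beta_1,n_2,\beta_2,\ldots$ are chosen in this order. For centered $\zeta'$ one has $\bE|Z^\Pi[\zeta']|^2\le\|\dot\vartheta_0\|_\infty|\Pi|\,\bE|\zeta'|^2$. Given $\beta_1,\ldots,\beta_{j-1}$, we can therefore choose $n_j>n_{j-1}$ with $|\Pi_{n_j}|\le\delta$ and
\[
\bP\big(|Z^{\Pi_{n_j}}[\zeta_1+\cdots+\zeta_{j-1}]|>\rho/2\big)\le\ep/8.
\]
We then put $\beta_j:=\ep/(8J\max_{1\le i\le j}\#\Pi_{n_i})$. With probability at least $1-\ep/8$, none of $Q_j,\ldots,Q_J$ occurs in any cell of $\Pi_{n_j}$. In that case $Z^{\Pi_{n_j}}[\zeta_j+\cdots+\zeta_J]=c_j$, which proves \eqref{eq:shift}.

Now define
\[
\cN:=\{n_1,\ldots,n_J\},\qquad\beta:=\frac{\ep}{4\max_{n\in\cN}\#\Pi_n},\qquad\eta:=\min\{\delta,\beta\ep/16\}.
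\]
Let $\cI$ be the finite family of compact intervals into which $[t_*,2t_*]$ is cut by the points of all $\Pi_n$, $n\in\cN$. Fix $\kappa$ with $1/\kappa\in\bN$, so small that Lemma~\ref{lem:blocks}(b) applies to each $I\in\cI$ and that, for each value of $\zeta$,
\begin{equation}\label{eq:kappa}
\|\kappa\dot\vartheta_0\zeta\|_{C^1}\le\eta,\qquad\kappa(1+|\zeta|)\le\eta.
\end{equation}

\smallskip\noindent\textbf{\textit{Step 2: Steering from the lattice $\kappa\bZ^m$.}}
Let $s_l:=2t_*+2l\delta$ for $0\le l\le\ell$, where $\ell$ is maximal with $s_\ell\le T$. For $1\le l\le\ell$, choose a compact interval $I_l\subset(s_l-\delta,s_l)$ of positive length which contains no point of any $\Pi_n$, $n\in\cN$. For each of these partitions, every $I_l$ lies within one cell, and different $I_l$ lie in different cells. Put $z_l:=(g(s_l)-g(s_{l-1}))/\alpha$.

We construct simple fields $w_1,\ldots,w_\ell$ recursively. Consider all possible values, at the left endpoint of $I_l$, of the paths
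\[
X^{\Pi_n,y}\big[\1_{S^c}v+\1_S(w_1+\cdots+w_{l-1})\big],\qquad n\in\cN,\ y\in\kappa\bZ^m.
\]
The fields are periodic and have finitely many realizations, and $\kappa\bZ^m$ is finite modulo $\bZ^m$. So these values lie in $F_l+\bZ^m$ for a finite set $F_l$. Let $w_l$ be given by Lemma~\ref{lem:blocks}(a) for $I_l,\eta,F_l,z_l$. Then $w:=\sum_lw_l$ satisfies $\|w\|_*\le\eta$.

For $n\in\cN$ and $y\in\kappa\bZ^m$, let $Y:=X^{\Pi_n,y}[\1_{S^c}v+\1_Sw]$. We claim that
\begin{equation}\label{eq:steer}
\bE\|Y-y-g\|_\infty\le C_0\sqrt\delta,
\end{equation}
where $C_0$, like the implied constants in the next two paragraphs, depends only on $v,g,\alpha,T$. Write $Y-y=A+A'$, where $A$ is the displacement accumulated on the cells in which $S$ occurs, and $A'$ is the displacement on the other cells.

By the choice of the sets $F_l$, we have $A_{s_l}=\sum_{i\le l}\iota_iz_i$, where $\iota_i$ indicates that $S$ occurs in the cell containing $I_i$. The $\iota_i$ are independent with mean $\alpha$, and $|z_i|=O(\delta)$. Hence $A_{s_l}-g(s_l)=\sum_{i\le l}(\iota_i-\alpha)z_i$ is a martingale in $l$ with second moment $O(\delta)$. Between consecutive points $s_l$, and after $s_\ell$, both $A$ and $g$ oscillate by $O(\delta)$, because $\eta\le\delta$. Doob's inequality gives $\bE\|A-g\|_\infty=O(\sqrt\delta)$.

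On a cell in which $S$ does not occur, $Y$ follows $v$ and moves by $O(\delta)$. In the integral defining $A'$, we may thus replace $Y$ by its value at the left endpoint of the current cell, at a total cost $O(\delta)$. Since $\bE[\1_{S^c}v]=0$, the resulting process is a martingale along the grid points, with increments $O(t_i-t_{i-1})$. Therefore $\bE\|A'\|_\infty=O(\sqrt\delta)$, and \eqref{eq:steer} follows.

\smallskip\noindent\textbf{\textit{Step 3: The funnel and the definition of $v'$.}}
Let $\Lambda$ be a common Lipschitz constant in $x$ for the finitely many realizations of $v$ and $w$. Choose $\rho'\in(0,\rho)$ with $\kappa\rho'\e^{\Lambda T}\le\eta$. Let $f$ be the sum over $I\in\cI$ of the fields given by Lemma~\ref{lem:blocks}(b) for $I,\eta,\rho,\kappa,\rho'$. Define
\[
\hat v:=\kappa\dot\vartheta_0\zeta+\1_{S^c}v+\1_S(f+w).
\]
Then $\|\hat v\|_*\le\|v\|_*+C_m\sqrt\rho+3\eta$. Also, $\bE\hat v=\alpha\,\bE(f+w)$ has $C^1$-norm at most $\eta$. Let $v'$ be obtained from $\hat v$ by \eqref{eq:centering}, with an event $Q$ of probability $\beta$. Then
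\[
\|v'\|_*\le\|v\|_*+\ep/2+3\eta+2\eta/\beta\le\|v\|_*+\ep.
\]
Outside $S\cup Q$ we have $v'-v=\kappa\dot\vartheta_0\zeta$. So $v'$ is an $\ep$-perturbation of $v$.

\smallskip\noindent\textbf{\textit{Step 4: An arbitrary initial state.}}
Given $x\in\bR^m$, choose $j$ and $y\in\kappa\bZ^m$ with $|x+\kappa c_j-y|\le\kappa\rho/2$. Use the partition $\Pi:=\Pi_{n_j}$. Let $\hat X:=X^{\Pi,x}[\hat v]$, and let $Y$ be as in Step 2. Let $\Sigma$ be the amount of time in $[t_*,2t_*]$ which belongs to cells in which $S$ occurs. It has mean $\alpha t_*$ and variance at most $\alpha t_*\delta$. Consider the event on which
\[
|Z^\Pi[\zeta]-c_j|\le\rho/2,\qquad\Sigma\ge\alpha t_*/2,\qquad\|Y-y-g\|_\infty\le\ep/2,\qquad X^{\Pi,x}[v']=\hat X.
\]
By \eqref{eq:shift}, Chebyshev's inequality and \eqref{eq:steer}, its complement has probability at most
\[
\frac\ep4+\frac{4\delta}{\alpha t_*}+\frac{2C_0\sqrt\delta}{\ep}+\frac\ep4.
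\]
The numbers $\alpha,t_*,C_0$ do not depend on $\delta$ or $x$, so we can choose $\delta$ such that this is at most $\ep$.

We follow $\hat X$ on this event. On $[0,t_*]$ only the shift acts, so $\hat X_{t_*}=x+\kappa Z^\Pi[\zeta]$ lies within $\kappa\rho$ of $y$. By \eqref{eq:kappa}, $|x-y|\le\eta$, and $|\hat X-y|\le2\eta$ on $[0,t_*]$.

On $[t_*,2t_*]$ only $\1_Sf$ acts, and each $I\in\cI$ lies in the closure of one cell. Repeated use of Lemma~\ref{lem:blocks}(b) shows that $|\hat X-y|\le2\eta$ on this interval. Since $\Sigma/4\ge\sqrt\rho$ by \eqref{eq:rho}, it also gives $|\hat X_{2t_*}-y|\le\kappa\rho'$.

The path $Y$ equals $y$ up to time $2t_*$, and afterwards $\hat X$ and $Y$ follow the same field. By Gronwall's lemma, $|\hat X-Y|\le\kappa\rho'\e^{\Lambda T}\le\eta$ on $[2t_*,T]$. Altogether,
\[
\|\hat X-x-g\|_\infty\le\|\hat X-Y\|_\infty+|y-x|+\ep/2\le3\eta+\ep/2\le\ep.\qedhere
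\]
\end{proof}

\subsection{The policy}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Choose $C^1$ paths $g_1,g_2,\ldots$, each vanishing near $0$, such that every continuous path starting at $0$ is the uniform limit of a subsequence. Put $v_0:=0$, $\cN_0:=\{1\}$ and $\ep_1:=\min\{\ep,1\}/2$.

Given $v_{k-1}$ and $\ep_k$, apply Proposition~\ref{prop:step} with $g_k$, $\ep_k$ and $n_0=\max\cN_{k-1}$. This yields $v_k$, $\cN_k$ and an exceptional event $E_k$. Let $\Lambda_k$ be a common Lipschitz constant in $x$ of the realizations of $v_k$, and choose $\ep_{k+1}>0$ with
\begin{equation}\label{eq:epsk}
2\ep_{k+1}\max\Big\{\max_{n\in\cN_k}\#\Pi_n,\ T\e^{\Lambda_kT}\Big\}\le\ep_k.
\end{equation}
In particular, $\ep_{k+1}\le\ep_k/2$, and so $\|v_k\|_*\le\ep$ for all $k$. Since $U$ carries a sequence of independent uniform random variables, all $v_k$ can be realized as Borel functions of $u\in U$.

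By the Borel--Cantelli lemma, almost every $u$ belongs to only finitely many $E_k$. For such $u$, the sequence $(v_k)$ converges in $\|\cdot\|_{C^1}$. Its limit, which we call $\bfh(\cdot,\cdot,u)$, is the sum of an element of $\cV$ and a $C^1$ function of $t$. For the remaining $u$ we put $\bfh:=0$. This proves (i).

Fatou's lemma gives the exponential bound in (ii), as well as $\|D\bfh(t,x,\cdot)\|_{\bfL^m(U)}\le\ep$. Integration along a segment yields the Lipschitz bound. The variables $v_k(t,x)$ are centered and uniformly integrable, so $\bfh(t,x,\cdot)$ is centered.

Let $n\in\cN_k$. By \eqref{eq:epsk}, with probability at least $1-\ep_k$ no event $E_j$ with $j>k$ occurs in any cell of $\Pi_n$. Then $|\bfh-v_k|\le2\ep_{k+1}$ on every cell, and Gronwall's lemma gives $\|X^{\Pi_n,x}-X^{\Pi_n,x}[v_k]\|_\infty\le\ep_k$. Hence, for each $x$ and $k$, there is $n_k(x)\in\cN_k$ with
\[
\bP\big(\|X^{\Pi_{n_k(x)},x}-x-g_k\|_\infty>2\ep_k\big)\le2\ep_k.
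\]
The indices $n_k(x)$ increase strictly in $k$. Passing to a subsequence along which $g_k\to g-x$ proves (iii).
\end{proof}

\begin{rema}
\begin{enumerate}[(1)]
\item The laws of $X^{\Pi_n,x}_T$ are not tight for any $x$. So the grid-independent moment bound of \cite[Theorem 3.2]{BT24} does not extend to $(\mathrm L_m)$, even with a smaller power.
\item For a bounded continuous terminal reward $\Phi$ and any $x$, the limit points of the values $\bE\Phi(X^{\Pi_n,x}_T)$ fill the interval $[\inf\Phi,\sup\Phi]$. The limit SDE predicts the value $\Phi(x)$.
\item Suppose that the same policy is executed by freezing the action on each cell, as in \cite{JOZ25}. The resulting state $\tilde X$ is a martingale along the grid points and is linear in between. By (ii), $\bE\|\tilde X-x\|_\infty^2\le4\ep^2T|\Pi|$. Thus the two ways of executing a policy need not be close to each other on fine grids.
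\item The Lipschitz bound in (ii) includes the time variable. Making time a state coordinate gives a time-homogeneous drift on $\bR^{m+1}$ which satisfies Assumption~\ref{ass:seed} and $(\mathrm L_m)$, and for which convergence fails from every point $(0,x)$.
\end{enumerate}
\end{rema}

The policy of Theorem~\ref{thm:example} cannot be bounded uniformly in $u$, see Theorem~\ref{thm:threshold}(a) below. However, boundedness does not lead to an error bound in terms of the averaged Lipschitz constant, even for policies covered by \cite[Assumption 3.1]{BT24}.

\begin{prop}\label{prop:bounded}
Let $m\ge2$ and $\ep\in(0,1)$. For every partition $\Pi$ there is a policy satisfying {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:example}, with $|\bfh|\le1$ and bounded $L$, such that
\[
\bP\big(|X^{\Pi,0}_T-X^0_T|=T/8\big)\ge1-\ep.
\]
\end{prop}

\begin{proof}
Put $\beta:=\ep/\#\Pi$ and $\eta:=\beta\ep/3$. Let $I_i$ be the closed right half of the $i$-th cell, let $e_1$ be a unit vector, and let $z_i:=|I_i|e_1/4$. Apply Lemma~\ref{lem:blocks}(a) to $I_i$, $z_i$ and $F=\{z_1+\cdots+z_{i-1}\}$. The sum of these fields is bounded by $1$, has $\|\cdot\|_*$-norm at most $\eta$, and carries $0$ to $Te_1/8$ for all values of the seeds. Centering it by \eqref{eq:centering} gives the required policy.
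\end{proof}

\section{The range of convergence}\label{sec:convergence}

We return to the general equations \eqref{eq:grid} and \eqref{eq:limit}, and fix a sequence of partitions with $|\Pi_n|\to0$. Let $D_R:=\{x\in\bR^m:|x|\le R\}$ and
\[
\Gamma(s,x,u):=|b(s,x,u)|+|\sigma(s,x,u)|_s^2.
\]

\begin{theo}\label{thm:threshold}
\begin{enumerate}[\rm(a)]
\item Suppose that Assumption~\ref{ass:seed} and $(\mathrm L_1)$ hold, and that
\begin{equation}\label{eq:envelope}
\int_0^T\!\!\int_U\sup_{x\in D_R}\Gamma(s,x,u)\,\od u\,\od s<\infty\qquad\text{for all }R>0.
\end{equation}
Then $X^{\Pi_n,x}\Rightarrow X^x$ for every $x\in\bR^m$.
\item Let $m\in\bN$ and $r\in[1,\infty)$. The convergence $X^{\Pi_n,x}\Rightarrow X^x$ holds for all $x$ and all coefficients satisfying Assumption~\ref{ass:seed} and $(\mathrm L_r)$ if and only if $r>m$ or $m=1$.
\end{enumerate}
\end{theo}

\begin{theo}\label{thm:density}
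Suppose that Assumption~\ref{ass:seed} and $(\mathrm L_1)$ hold and that $\gamma=0$. Suppose also that, for each $u$, the functions $b$ and $a$ are $C^2$ in $x$, with first and second $x$-derivatives bounded on $[0,T]\times\bR^m$. If \eqref{eq:grid} and \eqref{eq:limit} are started from the same absolutely continuous law, then $X^{\Pi_n}\Rightarrow X$.
\end{theo}

The bounds on the derivatives may depend on $u$ in an arbitrary way, so Theorem~\ref{thm:density} applies to the policy of Theorem~\ref{thm:example}. In particular, no single subsequence can produce the limit $x+g$, for a fixed $g\ne0$, on a set of initial states $x$ of positive Lebesgue measure. The subsequence in Theorem~\ref{thm:example}(iii) has to depend on the initial state.

Both theorems follow from one averaging lemma. We impose Assumption~\ref{ass:seed} and $(\mathrm L_1)$, and set the coefficients to zero on the null set of pairs $(s,u)$ with $|\sigma(s,0,u)|_s=\infty$. For a function $F(s,x,u)$ we write $\overline F(s,x):=\int_UF(s,x,u)\od u$. For $f\in C_c^\infty(\bR^m)$, and also for $f=|\cdot|^2$, let
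\[
\cA f(s,x,u):=b\cdot\nabla f(x)+\tfrac12\operatorname{trace}\big[aa^\tran\nabla^2f(x)\big]+\int_{\bR^q_0}\big(f(x+\gamma)-f(x)-\gamma\cdot\nabla f(x)\big)\nu_s(\od z),
\]
where the coefficients are evaluated at $(s,x,u)$.

By Taylor's formula, $|\cA f|\le C\,\Gamma$ for $x$ in a bounded set. Changing $(x,\gamma)$ to $(x',\gamma')$ changes the last integrand by at most $C(|x-x'||\gamma|^2+|\gamma-\gamma'|(|\gamma|+|\gamma'|))$. Hence $\cA f$ and $\overline{\cA f}$ are continuous in $x$. Moreover, $(\mathrm L_1)$ gives
\begin{equation}\label{eq:generator}
\overline{\cA|\cdot|^2}(s,x)\le C(1+G_0(s))(1+|x|^2),\qquad|\overline{\cA f}(s,x)|\le C_f(1+G_0(s))\quad(f\in C_c^\infty).
\end{equation}
For the second bound at large $|x|$, use $|\cA f|=|\int f(x+\gamma)\nu_s(\od z)|\le4\|f\|_\infty|\sigma|_s^2/|x|^2$.

Let $X^n:=X^{\Pi_n}$ start from a bounded random variable $X_0$, and write $\xi^n:=\xi^{\Pi_n}$. Stopping times refer to the augmented filtration of $(B,N)$, enlarged at time $0$ by $X_0$ and all seeds.

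\begin{defi}
Let $\tau_n\le T$, $n\in\bN$, be stopping times. A real Borel function $F$ is \emph{tame} for $(\tau_n)$ if for each $\ep>0$ there is a bounded Borel function $F_\ep$, Lipschitz in $x$ uniformly in $(s,u)$, with
\begin{equation}\label{eq:tame}
\sup_n\bE\int_0^{\tau_n}\Big(|F-F_\ep|(s,X^n_s,\xi^n_s)+\overline{|F-F_\ep|}(s,X^n_s)\Big)\od s\le\ep.
\end{equation}
The sequence $(\tau_n)$ is \emph{admissible} if there is $R>0$ such that $|X^n_s|\le R$ for $s<\tau_n$, and such that every Borel function which is continuous in $x$ and is bounded in absolute value by a multiple of $\Gamma$ for $x\in D_R$ is tame.
\end{defi}

\begin{lemm}\label{lem:averaging}
\begin{enumerate}[\rm(a)]
\item If $(\tau_n)$ is admissible and $F$ is tame, then
\[
\bE\sup_{t\le T}\bigg|\int_0^{t\wedge\tau_n}\big(F(s,X^n_s,\xi^n_s)-\overline F(s,X^n_s)\big)\od s\bigg|\longrightarrow0.
\]
\item If $(\tau_n)$ is admissible, then $\limsup_n\bE|X^n_{\tau_n}|^2\le C_1$, where $C_1$ depends only on $K$, $G_0$, $T$ and $\bE|X_0|^2$.
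\item If for every $\ep>0$ there is an admissible sequence with $\limsup_n\bP(\tau_n<T)\le\ep$, then $X^n\Rightarrow X$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $(\tau_n)$ be admissible, so that $\Gamma$ is tame. For stopping times $\theta\le\theta'\le\theta+\delta$, the expected integral of $\Gamma(s,X^n_s,\xi^n_s)$ over $(\theta\wedge\tau_n,\theta'\wedge\tau_n]$ is at most $\|\Gamma_\ep\|_\infty\delta+\ep$. By It\^o's isometry,
\begin{equation}\label{eq:aldous}
\lim_{\delta\to0}\ \sup_n\ \sup_{\theta\le\theta'\le\theta+\delta}\bE\big|X^n_{\theta'\wedge\tau_n}-X^n_{\theta\wedge\tau_n}\big|=0.
\end{equation}

(a) By \eqref{eq:tame}, we may assume that $F$ is bounded and uniformly Lipschitz in $x$. By \eqref{eq:aldous}, we may then replace $X^n_s$ by $X^n_{t_{i-1}}$ on the $i$-th cell. After this replacement we can drop the stopping time, which only increases the supremum. The random variables
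\[
\int_{t_{i-1}}^{t_i}\big(F(s,X^n_{t_{i-1}},\xi_i)-\overline F(s,X^n_{t_{i-1}})\big)\od s
\]
are martingale differences for the filtration generated by $(X_0,B,N,\xi_1,\ldots,\xi_i)$. They are bounded by $2\|F\|_\infty(t_i-t_{i-1})$. By Doob's inequality, the expected supremum is $O(|\Pi_n|^{1/2})$.

(b) The process $|X^n_{t\wedge\tau_n}|^2-\int_0^{t\wedge\tau_n}(\cA|\cdot|^2)(s,X^n_s,\xi^n_s)\od s$ is a martingale, because $|X^n_{s-}|\le R$ on $(0,\tau_n]$ and the stopped martingale part of $X^n$ is square integrable. The function $\cA|\cdot|^2$ is tame. By (a) and \eqref{eq:generator}, uniformly in $t$,
\[
\bE|X^n_{t\wedge\tau_n}|^2\le\bE|X_0|^2+C\int_0^t(1+G_0(s))\big(1+\bE|X^n_{s\wedge\tau_n}|^2\big)\od s+o(1).
\]
Gronwall's lemma gives the claim.

(c) Extend all paths constantly after $T$. The hypothesis and \eqref{eq:aldous} verify Aldous' criterion \cite[Theorem VI.4.5]{JS03}. So $(X^n)$ is tight, and by \eqref{eq:aldous} its limit points have no fixed times of discontinuity. For $f\in C_c^\infty$ and a c\`adl\`ag path $Y$, let
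\begin{equation}\label{eq:Mf}
M^f_t(Y):=f(Y_t)-\int_0^t\overline{\cA f}(s,Y_s)\od s.
\end{equation}
By \eqref{eq:generator}, this functional is bounded. It is Skorokhod continuous at each path which does not jump at $t$.

Take an admissible sequence with $\limsup_n\bP(\tau_n<T)\le\ep$. By It\^o's formula and (a), the process $M^f_{t\wedge\tau_n}(X^n)$ differs from a martingale by a term which tends to zero in $\bfL^1(\bP)$, uniformly in $t$. Let $s<t$, and let $\Psi$ be a bounded continuous function of finitely many values of the path up to time $s$. It follows that
\[
\limsup_n\big|\bE\big[\big(M^f_t(X^n)-M^f_s(X^n)\big)\Psi(X^n)\big]\big|\le C_{f,\Psi}\,\ep.
\]
As $\ep$ is arbitrary, each $M^f$ is a martingale under every limit point. The same is true under the law of $X$, by \cite[Theorem 4.2]{BT24} and conditioning on $X_0$. Proposition~\ref{prop:uniqueness} identifies the limit.
\end{proof}

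\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $\tau_n:=T\wedge\inf\{t:|X^n_t|\ge R\}$. Let $F$ be Borel, continuous in $x$, and dominated by a multiple of $\Gamma$ for $x\in D_R$. By \eqref{eq:envelope}, $F$ belongs to $\bfL^1([0,T]\times U;C(D_R))$. In this space, the maps which take finitely many values, all of them Lipschitz functions, are dense. These values extend to bounded Lipschitz functions on $\bR^m$. Since $\xi^n_s$ is uniform, the left-hand side of \eqref{eq:tame} is at most twice the norm of $F-F_\ep$ in this space. Hence $(\tau_n)$ is admissible. Lemma~\ref{lem:averaging}(b) gives $\limsup_n\bP(\tau_n<T)\le C_1/R^2$, and Lemma~\ref{lem:averaging}(c) applies.

(b) If $m\ge2$ and $r\le m$, then Theorem~\ref{thm:example} is a counterexample. In the other cases we verify \eqref{eq:envelope}.

Let $r>m$. Suppose that $\phi(x,u)$ takes values in a normed space, is continuous in $x$, and satisfies $\|\phi(x,\cdot)-\phi(y,\cdot)\|_{\bfL^r(U)}\le K|x-y|$. We use Kolmogorov's chaining argument. The $j$-th dyadic grid of $[-R,R]^m$ has $O(2^{jm})$ pairs of neighbors, so the largest increment of $\phi$ over these pairs has $\bfL^r$-norm $O(KR\,2^{-j+jm/r})$. Summation over $j$ gives
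\[
\Big\|\sup_{x\in D_R}|\phi(x,\cdot)-\phi(0,\cdot)|\Big\|_{\bfL^r(U)}\le C_{m,r}KR.
\]
For each $s$, we apply this to $b$ with exponent $r$ and to $\sigma$ with exponent $r\vee2$. As $G_0$ is integrable, \eqref{eq:envelope} follows.

It remains to treat $m=r=1$. The preceding argument still covers $\sigma$, because $2>m$. For the drift, monotone convergence along dyadic partitions shows that the total variation of $b(s,\cdot,u)$ on $[-R,R]$ has integral at most $2KR$ over $U$. This variation dominates $\sup_{x\in D_R}|b(s,x,u)-b(s,0,u)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
By approximation in total variation, we may assume that $X_0$ is bounded and has a density bounded by a constant $c$. Given the seeds, \eqref{eq:grid} generates a flow $(\phi^n_t)$ of $C^1$-diffeomorphisms of $\bR^m$, see \cite[Section 4.6]{Ku90}, and $X^n_t=\phi^n_t(X_0)$. Let $\cJ^n_t:=\det\nabla\phi^n_t(X_0)>0$. It\^o's formula, applied to the linear equation for $\nabla\phi^n$, gives
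\begin{equation}\label{eq:liouville}
\log\cJ^n_t=\int_0^t\Big(\operatorname{div}b-\frac12\sum_{l=1}^p\operatorname{trace}\big[(\nabla a^{(\cdot,l)})^2\big]\Big)\od s+\sum_{l=1}^p\int_0^t\operatorname{div}a^{(\cdot,l)}\,\od B^{(l)}_s,
\end{equation}
with all coefficients evaluated at $(s,X^n_s,\xi^n_s)$. For $R>0$, let
\[
\tau_n:=T\wedge\inf\{t:|X^n_t|\ge R\ \text{ or }\ \cJ^n_t\le\e^{-R}\}.
\]
For Borel $F\ge0$, the change of variables $y=\phi^n_s(x)$ yields
\begin{align*}
\bE\int_0^{\tau_n}F(s,X^n_s,\xi^n_s)\od s&\le c\,\e^R\,\bE\int_0^T\!\!\int_{\bR^m}\1_{D_R}(\phi^n_s(x))\,F(s,\phi^n_s(x),\xi^n_s)\det\nabla\phi^n_s(x)\,\od x\,\od s\\
&=c\,\e^R\int_0^T\!\!\int_U\int_{D_R}F(s,y,u)\,\od y\,\od u\,\od s.
\end{align*}
The same bound holds with $\overline F$ on the left. Smooth compactly supported functions are dense in $\bfL^1$, so every Borel function which is integrable over $[0,T]\times D_R\times U$ is tame. By $(\mathrm L_1)$, the function $\Gamma$ is integrable over this set. Hence $(\tau_n)$ is admissible.

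The last estimate has a constant which grows with $R$. Averaging now gives a bound on the Jacobian which is free of this constant. Let
\[
H:=\sum_{i=1}^m\big(|\partial_{x_i}b|+\|\partial_{x_i}a\|_\rmF^2\big).
\]
By $(\mathrm L_1)$ and Fatou's lemma, $\overline H\le m(K+K^2)$ everywhere. So $H$ is tame, and Lemma~\ref{lem:averaging}(a) implies
\[
\limsup_n\bE\int_0^{\tau_n}H(s,X^n_s,\xi^n_s)\od s\le m(K+K^2)T=:C_2.
\]
In \eqref{eq:liouville}, the drift is bounded in absolute value by $H$, and the rate of the quadratic variation is at most $mH$. Therefore $\limsup_n\bE|\log\cJ^n_{\tau_n}|\le C_2+\sqrt{mC_2}$. Together with Lemma~\ref{lem:averaging}(b), this gives
\[
\limsup_n\bP(\tau_n<T)\le\frac{C_1}{R^2}+\frac{C_2+\sqrt{mC_2}}{R}.
\]
Since $R$ is arbitrary, Lemma~\ref{lem:averaging}(c) completes the proof.
\end{proof}

The assumption $\gamma=0$ cannot be dropped from Theorem~\ref{thm:density}, because a single jump can destroy the density.

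\begin{prop}\label{prop:jumps}
Let $m\ge2$. There are coefficients satisfying Assumption~\ref{ass:seed} and $(\mathrm L_m)$, smooth in $x$ with bounded derivatives for each $u$, and with $a=0$ and $N$ a standard Poisson process, such that $X^{\Pi_n}\Rightarrow X$ fails for every initial law.
\end{prop}

\begin{proof}
Take $q=1$ and $\nu_t=\delta_1$. On $[0,T/2]$, let $b=\gamma=-x$. The drift cancels the compensator, so the state rests until the first jump and is then reset to $0$. Hence $X^{\Pi_n}_{T/2}=0$ on an event of probability $1-\e^{-T/2}$ which is independent of the seeds.

On $(T/2,T]$, let $\gamma=0$, and let $b$ be the policy of Theorem~\ref{thm:example} for this time interval and the partitions induced on it by $(\Pi_n)$. By part (iii) of that theorem with $x=0$,
\[
\limsup_n\bP\big(|X^{\Pi_n}_T-X^{\Pi_n}_{T/2}|\ge1\big)\ge1-\e^{-T/2}.
\]
On the other hand, $X$ is constant on $[T/2,T]$ and almost surely does not jump at $T/2$.
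\end{proof}

\begin{rema}
The necessity in Theorem~\ref{thm:threshold}(b) comes from the drift, in a system without Brownian noise. We do not determine the critical exponent for systems in which only the diffusion coefficient is randomized, and our examples say nothing about uniformly elliptic systems.
\end{rema}

\appendix

\section{The martingale problem for the limit SDE}

\begin{prop}\label{prop:uniqueness}
Under Assumption~\ref{ass:seed} and $(\mathrm L_1)$, for each initial law there is at most one law on the Skorokhod space under which the processes $M^f$ in \eqref{eq:Mf}, $f\in C_c^\infty(\bR^m)$, are martingales.
\end{prop}

\begin{proof}
We reduce the claim to a classical Lipschitz SDE. Let $\hat a:=(\overline{aa^\tran})^{1/2}$. This matrix is the modulus $|S|=(S^*S)^{1/2}$ of the operator $S\colon\bR^m\to\bfL^2(U;\bR^p)$ given by $Sy=a(s,x,\cdot)^\tran y$. The Araki--Yamagami inequality \cite{AY81} states that $\||S|-|S'|\|\le\sqrt2\,\|S-S'\|$ in the Hilbert--Schmidt norm. Hence $\hat a$ is Lipschitz in $x$ with constant $\sqrt2K$.

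Let $\lambda$ be the product of counting measure and Lebesgue measure on $E:=\bN\times(0,\infty)$. Split $\bR^q_0$ into countably many annuli bounded away from $0$, and apply the measurable quantile transform to the finite kernel $\od u\,\nu_s(\od z)$ on each of them. This gives a Borel map $\pi\colon[0,T]\times E\to(U\times\bR^q_0)\cup\{\partial\}$ such that the image of $\lambda$ under $\pi(s,\cdot)$, restricted to $U\times\bR^q_0$, is $\od u\,\nu_s(\od z)$. Put $\hat\gamma(s,x,e):=\gamma(s,x,\pi(s,e))$, with the value $0$ if $\pi(s,e)=\partial$. Then $x\mapsto\hat\gamma(s,x,\cdot)$ is $K$-Lipschitz with values in $\bfL^2(\lambda)$.

Under a law as in the statement, the canonical process is a semimartingale whose characteristics are read off from $\overline\cA$. This is \cite[Theorem II.2.42]{JS03}, after the usual extension of the class of test functions by truncation and localization. By \cite[Theorem III.2.26]{JS03}, a law with these characteristics is the law of a weak solution of
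\[
\od Y_t=\overline b(t,Y_{t-})\od t+\hat a(t,Y_{t-})\od W_t+\int_E\hat\gamma(t,Y_{t-},e)\,\tilde N'(\od t,\od e),
\]
where $W$ is an $m$-dimensional Brownian motion and $N'$ is a Poisson random measure with intensity $\od t\,\lambda(\od e)$. The Lipschitz bounds give pathwise uniqueness by It\^o's isometry and Gronwall's lemma. Pathwise uniqueness implies uniqueness in law by \cite[Theorem III.2.33]{JS03}.
\end{proof}

\end{document}
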